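# Explaining Graph Networks Without Breaking Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear models of a graph convolutional network can be computed by a small network with the same permutation symmetry. We ask whether this is also true of its SHAP values, and give three results. First, the average of a constant-depth Boolean circuit over all $n!$ relabellings of a graph is approximated by an equivariant ReLU network of quasi-polynomial size. Second, as a consequence, every isomorphism-invariant graph property in $\mathsf{AC}^0$ is determined by the Weisfeiler–Leman test of polylogarithmic dimension. Finally, we classify the size of the equivariant networks that approximate the SHAP values of a fixed graph network. In the worst case it is polynomial under mean aggregation, quasi-polynomial under max aggregation, and at least $2^{\Omega(n/\log n)}$ under sum aggregation. Exact SHAP values can require exponential size under all three. All bounds are unconditional.

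**Keywords:** Graph Neural Networks, SHAP Values, Weisfeiler–Leman Hierarchy, Symmetric Circuits

## 1 Introduction

A graph network treats all vertices alike, and it is natural to ask the same of a procedure that explains it. Villani and McBurney (2023) unwrap graph and tensor networks into local linear models, and propose these models as a route to cheap and exact SHAP values. In this paper we measure the cost of that last step when the explainer is itself a network with shared weights.

We use two measures: the number of neurons of the explainer, and its *order*, which is the number of vertex indices that a neuron may carry. Unwrapping needs order three. For SHAP values on $n$-vertex graphs, at a fixed additive error $\varepsilon$, the answer depends on how the explained network aggregates its messages.

| Aggregation | Order sufficient for every $L$-layer network | Order necessary for some network | Worst-case size |
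|---|---|---|---|
| mean | $O(\varepsilon^{-2L})$ | $\Omega(\varepsilon^{-1/8})$ | polynomial |
| max | $(\log n)^{O(L)}$ | $(\log n)^{\Omega(L)}$ | quasi-polynomial |
| sum | $n$ | $\Omega(n/\log n)$ | at least $2^{\Omega(n/\log n)}$ |

The hardest entry is the upper bound for max. It follows from a general theorem: every constant-depth circuit can be symmetrised at quasi-polynomial cost.

**Related Work.** Learned explainers were developed by Luo et al. (2020) for graph networks and by Jethani et al. (2022) for SHAP values. Muschalik et al. (2025) compute exact Shapley values of graph networks in time exponential in the size of a receptive field. Xu et al. (2026) observe that attributions can separate vertices which the forward pass does not.

Randomness is known to take message passing beyond colour refinement (Abboud et al., 2021; Papp et al., 2021). Eickmeyer and Grohe (2011) use it to distinguish the graphs of Cai et al. (1992), and conclude that randomised first-order logic escapes every counting logic with boundedly many variables. Our lower bounds apply their idea to the random coalition in the Shapley formula. They also use the method of supports for symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020), which is applied to neural networks in *The Cost of Symmetry* (2026).

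Anderson et al. (2012) prove that invariant $\mathsf{AC}^0$ queries are local at polylogarithmic radius. We know of no earlier nontrivial upper bound on their Weisfeiler–Leman dimension. Our proof starts from the approximations of Braverman (2010), which build on Bazzi (2009) and Razborov (2009). Braverman's theorem does not suffice here, because two distributions with equal low-order marginals can be distinguished in $\mathsf{AC}^0$ (Bogdanov et al., 2016). The new step is to approximate in the entries of the hidden relabelling, and to find the approximation by an equivariant least-squares computation.

**Roadmap.** Section 2 defines the networks. Section 3 states the symmetrisation theorem and its consequence in logic. Section 4 gives the results on SHAP values. All proofs are in the Appendices.

## 2 Equivariant Neural Networks

This section introduces the networks that are explained and the networks that explain them.

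### 2.1 Preliminaries

Let $V=[n]$ with $n\ge2$, let $S_n$ be its permutation group, and let $\sigma(y)=\max\{0,y\}$. A **graph** consists of a symmetric Boolean adjacency matrix $A$ with zero diagonal, vertex labels $\operatorname{lab}(v)$ from a fixed finite set, and features $X\in\{0,1\}^{V\times[c]}$. We encode it as a stack $x$ of Boolean $V\times V$ matrices, with labels and features on the diagonals. A permutation acts on each matrix by $(\pi x)_{\pi(a),\pi(b)}=x_{a,b}$.

**Definition 1 (Graph Network).** A graph network $\mathcal N$ with $L$ layers starts from $\chi^{(0)}_v=X_v$ and computes
$$
\chi^{(l)}_v=\sigma\Big(U^{(l)}\chi^{(l-1)}_v+W^{(l)}\operatorname*{agg}_{p:\,A_{vp}=1}\chi^{(l-1)}_p+b^{(l)}_{\operatorname{lab}(v)}\Big).
$$
Here $\operatorname{agg}$ is the coordinatewise sum, mean or max, and is zero at an isolated vertex. The output $\mathcal N_v(X)$ is a fixed linear functional of $\chi^{(L)}_v$. The parameters do not depend on $n$.

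With sum aggregation and $U^{(l)}=0$, this is the Graph Convolutional Network (GCN) of Villani and McBurney (2023), with the rows of the bias matrix determined by the labels.

**Definition 2 (Equivariant Network).** Consider a feed-forward network with input $x$, ReLU hidden layers and an affine output layer. It is *equivariant* if $S_n$ acts on the neurons of each layer, acts naturally on inputs and outputs, and preserves all weights and biases.

A set of vertices *supports* a neuron if every permutation fixing each of these vertices fixes the neuron. The *order* of the network is the least $k$ such that every neuron has a support of at most $k$ vertices. Its *size* is its number of neurons. Depth and real weights are unrestricted.

This includes the higher-order networks of Maron et al. (2019), and tensor networks whose Tucker factors and biases respect permutations. Write $\nu(x)$ for the value of a neuron $\nu$. Induction over the layers gives
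$$
(\pi\nu)(\pi x)=\nu(x). \tag{1}
$$

A **circuit** is a Boolean circuit of NOR gates with unbounded fan-in. Its size counts gates and inputs. Allowing AND, OR and NOT changes size and depth only by constant factors.

### 2.2 Unwrapping Is Equivariant

A ReLU layer can multiply a bounded number by bits. If $|y|\le H$ and $x^Z=\prod_{z\in Z}x_z$ is a product of bits, then
$$
x^Zy=\sigma\Big(y-H\sum_{z\in Z}(1-x_z)\Big)-\sigma\Big(-y-H\sum_{z\in Z}(1-x_z)\Big). \tag{2}
$$
For each $n$ there are finitely many graphs, so a suitable $H$ always exists. This is enough to unwrap a GCN.

**Lemma 1 (Equivariant Unwrapping).** *For every graph network with sum aggregation, an equivariant network of order at most $3$ and size $O(n^3)$ computes the weights of its local linear model at $X$, exactly, on all $n$-vertex graphs.*

## 3 Symmetric Representation of Circuits

Any circuit can be made invariant by averaging it over all relabellings of its input. Done directly, this takes $n!$ copies. In this section we show that constant-depth circuits need far less.

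### 3.1 Averaging over Relabellings

For $q\in\mathbb R^{V^d\times V^d}$, define a function on $S_n$ by
$$
(\Phi q)(\pi)=\sum_{a,i\in V^d}q_{a,i}\,\mathbf 1[\pi(a)=i].
$$
The first ingredient is a version for permutations of the theorem of Linial et al. (1993).

**Lemma 2 (Low-Degree Approximation on Permutations).** *Let $F:S_n\to\{0,1\}$ be computed from the permutation matrix by a circuit of size $s$ and depth $D\ge1$, and let $0<\eta\le1/2$. There is $d=(\log s)^{O(D)}\log(1/\eta)$, depending only on $s,D,\eta$, and a vector $q\in\mathbb R^{V^d\times V^d}$ with*
$$
\mathbb E_\pi\,(F-\Phi q)^2\le\eta,\qquad \|q\|_2^2\le n^d.
$$

**Theorem 1 (Symmetrisation of Circuits).** *Let $C$ be drawn from any distribution over circuits with input $x$, size at most $s$ and depth at most $D\ge1$. Let $0<\varepsilon\le1/2$. For some $k=(\log(s/\varepsilon))^{O(D)}$ there is an equivariant network $\mathcal T$, of order at most $k$ and size at most $2^k$, whose single output satisfies*
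$$
\big|\mathcal T(x)-\mathbb E_{C,\pi}\,C(\pi x)\big|\le\varepsilon\qquad\text{for every Boolean }x.
$$
*Here $\pi$ is uniform in $S_n$, and the constant in the exponent is absolute.*

The idea is as follows. Take a low-degree polynomial $P$ that usually equals $C$, and fit the constant function $1$ by $P(\pi x)\,(\Phi q)(\pi)$. No choice of $q$ helps on relabellings where $P$ vanishes. Lemma 2 gives a $q$ that succeeds on nearly all the others. The least-squares residual is therefore close to the rejection probability, and gradient descent finds it without breaking symmetry.

### 3.2 Invariant Circuits Are Counting Formulas

Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ variables. Two graphs satisfy the same $\mathsf C^{k+1}$ sentences exactly when the $k$-dimensional Weisfeiler–Leman test does not distinguish them (Cai et al., 1992).

**Corollary 1 (Logic of an Invariant Circuit).** *In Theorem 1, suppose that the graphs $x,x'$ satisfy the same $\mathsf C^{2k}$ sentences. Then*
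$$
\big|\mathbb E\,C(\pi x)-\mathbb E\,C(\pi x')\big|\le2\varepsilon.
$$
*In particular, let an isomorphism-invariant graph property be decided by circuits of polynomial size and depth $D$, possibly randomised with error at most $1/3$. On $n$-vertex graphs it is defined by a sentence of $\mathsf C^{k'}$ with $k'=(\log n)^{O(D)}$.*

The circuits need not be uniform or symmetric. On graphs, the corollary therefore covers order-invariant first-order logic and the randomised first-order logic of Eickmeyer and Grohe (2011).

## 4 Explainability

We now apply these results to attributions. Constant factors may depend on the explained network, and $n$ is taken sufficiently large.

### 4.1 SHAP Values

The players are the entries $i=(u,j)$ of $X$. For a coalition $S$, let $X^S$ be $X$ with the entries outside $S$ set to the baseline $0$. Edges and labels are not masked. We write the SHAP values of Lundberg and Lee (2017) in the integral form of Owen (1972).

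**Definition 3 (SHAP Values and Explainers).** Draw $p$ uniformly from $[0,1]$, and put each player in $S$ independently with probability $p$. The SHAP value of player $i$ at vertex $v$ is
$$
\phi_v(i)=\mathbb E\big[\mathcal N_v(X^{S\cup\{i\}})-\mathcal N_v(X^{S\setminus\{i\}})\big].
$$
An *$\varepsilon$-explainer* for $\mathcal N$ is an equivariant network that outputs every $\phi_v(i)$ to within $\varepsilon$, on every $n$-vertex graph.

Order $n$ is always enough, since any network can be averaged over $S_n$. For exact values this is optimal up to a constant factor, in contrast with Lemma 1.

**Theorem 2 (Exact SHAP Values).** *For each of sum, mean and max there is a graph network with seven layers, all of whose $0$-explainers have order $\Omega(n)$ and size $2^{\Omega(n)}$.*

### 4.2 The Role of Aggregation

Once an error is allowed, the three aggregations separate.

**Theorem 3 (Mean Aggregation).** *Every mean network with $L$ layers has an $\varepsilon$-explainer of order $O(\varepsilon^{-2L})$ and size $n^{O(\varepsilon^{-2L})}$.*

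*There is a mean network with eight layers whose $\varepsilon$-explainers, for small $\varepsilon$ and $n\ge1/\varepsilon$, all have order $\Omega(\varepsilon^{-1/8})$ and size $n^{\Omega(\varepsilon^{-1/8})}$.*

**Theorem 4 (Max Aggregation).** *Every max network with $L$ layers has an $\varepsilon$-explainer of order at most $k$ and size at most $2^k$, where $k=(\log(n/\varepsilon))^{O(L)}$ with an absolute constant in the exponent.*

*For every $h\ge1$ there is a max network with $2h+7$ layers whose $\varepsilon$-explainers, for fixed $\varepsilon<1/2$, all have order $\Omega((\log n)^h)$ and size $n^{\Omega((\log n)^h)}$.*

The upper bound is derived from Theorem 1. The lower bound therefore shows that the exponent in Theorem 1 must grow linearly with the depth.

**Theorem 5 (Sum Aggregation).** *There is a GCN with eight layers, two channels and outputs in $[0,1]$ whose $\varepsilon$-explainers, for fixed $\varepsilon<1/2$, all have order $\Omega(n/\log n)$ and size $2^{\Omega(n/\log n)}$.*

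The proofs of the lower bounds never use the explainer's activation function. They do use its weight sharing. Without that constraint, a fixed sample of coalitions gives an explainer of size $\operatorname{poly}(n,1/\varepsilon)$ in all three cases, by Hoeffding's inequality and a union bound over graphs. We do not know whether the factor $\log n$ in Theorem 5 can be removed.

## Appendix A: Proof of Equivariant Unwrapping

The forward pass needs only the products $A_{vp}\chi_p^{(l)}$, which (2) provides. Since there are finitely many inputs, the activation bit of a preactivation $z$ equals $\sigma(Hz)-\sigma(Hz-1)$ for large $H$.

Let $D_v^{(l)}$ be the diagonal matrix of these bits at vertex $v$. The coefficient $w^{(l)}_{vu}$ of $X_u$ in the local linear model of $\chi^{(l)}_v$ satisfies
$$
w^{(0)}_{vu}=\mathbf 1[u=v]\,I,\qquad
w^{(l)}_{vu}=D_v^{(l)}\Big(U^{(l)}w^{(l-1)}_{vu}+W^{(l)}\sum_pA_{vp}w^{(l-1)}_{pu}\Big).
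$$
Every product of two variable quantities here has a bit as one factor. So (2) computes the recursion with $O(n^3)$ neurons, each supported by some set $\{u,v,p\}$. ∎

## Appendix B: Proof of Low-Degree Approximation on Permutations

Give $S_n$ the uniform probability measure. Decompose $F=\sum_\lambda F_\lambda$ into isotypic components, indexed by the partitions $\lambda$ of $n$. We use three known facts.

1. (Tal, 2017.) A function on a Boolean cube with a circuit of size $s\ge4$ and depth $D$ has Fourier mass at most $\eta$ above level $(\log s)^{O(D)}\log(1/\eta)$.
2. (Young's rule.) If $\lambda_1\ge n-d$, then $\lambda$ has multiplicity $m_\lambda\ge1$ in the permutation module $\mathbb R^{V^d}$. In particular $\dim\lambda\le n^d$.
3. (Frobenius; see Diaconis and Shahshahani, 1981.) The average of all transpositions acts on the component $\lambda$ as the scalar
$$
r_\lambda=\frac{\sum_i\lambda_i(\lambda_i-2i+1)}{n(n-1)}\le\frac{\lambda_1-1}{n-1}.
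$$

Put $F^{\le}=\sum_{\lambda_1\ge n-d}F_\lambda$ and $F^{>}=F-F^{\le}$, with $d$ chosen below.

**The coefficients.** The operator $\Phi\Phi^*$ has kernel $\#\{a\in V^d:\pi(a)=\pi'(a)\}$. This is the character of $\mathbb R^{V^d}$ at $\pi^{-1}\pi'$. Hence $\Phi\Phi^*$ acts on the component $\lambda$ as the scalar $m_\lambda/\dim\lambda$, which is at least $n^{-d}$ when $\lambda_1\ge n-d$.

Invert the operator on these components and set $q=\Phi^*(\Phi\Phi^*)^{-1}F^{\le}$. Then $\Phi q=F^{\le}$ and $\|q\|_2^2\le n^d\|F^{\le}\|^2\le n^d$.

**The error.** Let $m=\lfloor n/2\rfloor$. Take disjoint transpositions $\tau_1,\dots,\tau_m$, acting on functions by left translation, and put
$$
\mathcal L=\sum_{i=1}^m\frac{1-\tau_i}{2}.
$$
Each coset $\{\tau_1^{y_1}\cdots\tau_m^{y_m}\pi:y\in\{0,1\}^m\}$ is a Boolean cube. On it, $\mathcal L$ multiplies each Fourier character by its level.

On such a coset, every entry of the permutation matrix is a constant or a literal in $y$. Fact 1 therefore applies to the restriction of $F$. It gives an integer $j=(\log s)^{O(D)}\log(1/\eta)$ such that the spectral projection $\Pi$ of $\mathcal L$ onto eigenvalues above $j$ satisfies
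$$
\|\Pi F\|^2\le\eta/s\le\eta/m.
$$

We have $\mathcal L\preceq jI+m\Pi$. Since $\Pi$ is a polynomial in $\mathcal L$, it preserves every isotypic component, so $\|\Pi F^{>}\|\le\|\Pi F\|$. Therefore
$$
\langle F^{>},\mathcal LF^{>}\rangle\le j\|F^{>}\|^2+\eta.
$$

Now average over the choice of transpositions. By Fact 3, the average of $\mathcal L$ acts on the component $\lambda$ as
$$
\frac m2(1-r_\lambda)\ge\frac{n-\lambda_1}{4}.
$$
Take $d=4j+4$. Then $(j+1)\|F^{>}\|^2\le j\|F^{>}\|^2+\eta$, so $\|F^{>}\|^2\le\eta$. ∎

## Appendix C: Proof of Symmetrisation of Circuits

Put $\delta=\varepsilon/10$ and $\Lambda=\log_2(s/\varepsilon)$. Until the last step, fix the circuit $C$.

**Step 1: a polynomial with detectable errors.** This construction is due to Beigel et al. (1991) and Tarui (1993), and the error circuit to Braverman (2010).

For each gate and each $j=1,\dots,\lceil\log_2s\rceil+1$, draw $\lceil8\ln(s/\delta)\rceil$ subsets of its children, keeping each child independently with probability $2^{-j}$. This gives $r=O(\Lambda^2)$ subsets $I$ per gate. Give each input its own variable, and give each gate the polynomial
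$$
\prod_I\Big(1-\sum_{g\in I}P_g\Big),
$$
where $P_g$ is the polynomial of the child $g$. Let $P$ be the polynomial of the output. Its degree is at most $\rho=r^D$. A bound $B'\ge1$ on the children gives the bound $(2sB')^r$ on the gate. So $|P|\le B$ on Boolean inputs, where $\log_2B=D\rho\log_2(2s)$.

Let $\mathcal E(x)=1$ if some gate of $C$ has a true child, but none of its subsets contains exactly one true child. This function has a circuit of depth $D+O(1)$ and size $\operatorname{poly}(s,r)$. Induction over the gates shows that
$$
\mathcal E(x)=0\ \Longrightarrow\ P(x)=C(x).
$$

If a gate has $w\ge1$ true children, some $j$ has $w2^{-j}\in(1/4,1/2]$. A subset drawn at that rate contains exactly one true child with probability at least $w2^{-j}(1-w2^{-j})\ge1/8$. A union bound over the gates gives $\Pr[\mathcal E(x)=1]\le\delta$ for every $x$.

**Step 2: least squares.** Fix the subsets and the input $x$. Define functions on $S_n$ by
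$$
p(\pi)=P(\pi x),\qquad f(\pi)=C(\pi x),\qquad e(\pi)=\mathcal E(\pi x),\qquad F=f(1-e).
$$
Note that $pF=F$.

Since $x$ is fixed, each entry of $\pi x$ is an OR of at most $n^2$ conjunctions of two entries of the permutation matrix. So $F$ has a circuit of depth $D+O(1)$ and size $\operatorname{poly}(s,r)$. Apply Lemma 2 with $\eta=(\delta/B)^2$. It gives $d=\Lambda^{O(D)}$, independent of $x$, and a vector $q^*$ with
$$
\|q^*\|_2^2\le n^d,\qquad \|p\,\Phi q^*-F\|=\|p\,(\Phi q^*-F)\|\le\delta.
$$

Let $\psi_{a,i}(\pi)=p(\pi)\mathbf 1[\pi(a)=i]$. Let $M$ be the Gram matrix of these functions, and let $g_{a,i}=\mathbb E\,\psi_{a,i}$. Define
$$
R(q)=2g^\top q-q^\top Mq=1-\|1-p\,\Phi q\|^2.
$$
Wherever $f=e=0$, we have $p=0$ and so $1-p\,\Phi q=1$. Hence
$$
R(q)\le\min\{1,\ \mathbb Ef+\mathbb Ee\}\qquad\text{for every }q. \tag{3}
$$
In the other direction,
$$
\|1-p\,\Phi q^*\|^2\le(\|1-F\|+\delta)^2\le1-\mathbb EF+3\delta.
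$$
Hence
$$
R(q^*)\ge\mathbb Ef-\mathbb Ee-3\delta. \tag{4}
$$

**Step 3: gradient descent.** We have $\|M\|\le\operatorname{tr}M\le B^2n^d$. Put
$$
h=\frac1{B^2n^d},\qquad T=\Big\lceil\frac{n^d}{\delta h}\Big\rceil,\qquad\gamma=\frac1{hT}\le\delta n^{-d}.
$$
Starting from $q^{(0)}=0$, compute
$$
q^{(t+1)}=q^{(t)}+h\,(g-Mq^{(t)}),\qquad \xi(x)=g^\top q^{(T)}.
$$

If $Mq=0$, then $p\,\Phi q=0$ and so $g^\top q=0$. Thus $g$ lies in the range of $M$. Let $g_\mu$ be its coordinates in an orthonormal eigenbasis of that range, with eigenvalues $\mu$ listed with multiplicity. Then
$$
\xi(x)=\sum_\mu g_\mu^2\,\frac{1-(1-h\mu)^T}{\mu}.
$$
For $y\in[0,1]$ we have $0\le(1-y)^T\le1/(1+Ty)$. So each fraction lies between $1/(\mu+\gamma)$ and $1/\mu$, which gives
$$
\max_q\big(R(q)-\gamma\|q\|_2^2\big)\le\xi(x)\le\max_qR(q).
$$
Together with (3), (4) and $R(0)=0$, this yields
$$
0\le\xi(x)\le1,\qquad|\xi(x)-\mathbb Ef|\le\mathbb Ee+4\delta. \tag{5}
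$$

**Step 4: the network.** As functions of $x$, the entries of $g$ and $M$ are multilinear polynomials of degree at most $2\rho$. For $\tau\in S_n$, the substitution $\pi\mapsto\pi\tau$ gives
$$
g_{\tau a,i}(\tau x)=g_{a,i}(x),\qquad M_{(\tau a,i),(\tau a',i')}(\tau x)=M_{(a,i),(a',i')}(x).
$$
The tuples $i,i'$ are not permuted, and serve as channel indices. Multilinear expansions are unique. So the coefficient of a monomial $x^Z$ in these entries is invariant when $S_n$ acts simultaneously on $a,a',Z$.

Each step of the iteration, and the final product $g^\top q^{(T)}$, is therefore an equivariant linear map of the quantities $x^Z$ and $x^Zq_{a,i}$ with $|Z|\le2\rho$. By (2), one hidden layer computes all of these, including copies of $x$ and $q$. Each of its neurons is supported by the at most $4\rho+d$ vertices occurring in $Z$ and $a$.

So $\xi$ is computed by an equivariant network of order $\Lambda^{O(D)}$ and size
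$$
O\big(T(s+1)^{2\rho}n^{2d}\big)=2^{\Lambda^{O(D)}}.
$$

**Step 5: fixing the randomness.** Now let $C$ and the subsets be random. By (5) and Step 1, the expectation of $\xi(x)$ is within $5\delta=\varepsilon/2$ of $\mathbb E_{C,\pi}C(\pi x)$.

There are at most $2^s$ inputs, and $\xi\in[0,1]$. By Hoeffding's inequality, some $O(s/\varepsilon^2)$ samples have an average within $\varepsilon/2$ of that expectation on every input. Let $\mathcal T$ run the corresponding networks in parallel and average their outputs. ∎

## Appendix D: Proof of the Logic of an Invariant Circuit

We may assume $2\le k\le n$. In each orbit of neurons choose a representative $\nu$ and a supporting tuple $a$ of $k$ distinct vertices. For an input neuron, let the tuple begin with the vertices of that entry. The rule $\nu_{\pi a}=\pi\nu$ is well defined, and gives all neurons in the orbit the same number of names.

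The preactivation of $\nu_a$ is therefore a constant plus a sum of terms $w(a,a')\mu_{a'}$, over the orbits $\mu$ of the previous layer and the injective $k$-tuples $a'$. For each pair of orbits, $w(a,a')$ depends only on the equalities between the entries of $a$ and $a'$.

On $n$-vertex graphs, neurons take finitely many values. The number of tuples $a'$ satisfying a formula can be specified by nested counting quantifiers, with no further variables. By induction, each statement "$\nu_a=y$" is expressed by a $\mathsf C^{2k}$ formula in the variables $a$. Hence $\mathcal T(x)=\mathcal T(x')$, which gives the first claim.

For the second claim take $\varepsilon=1/10$. A graph with the property and a graph without it have acceptance probabilities differing by at least $1/3$, so they are not $\mathsf C^{2k}$-equivalent. Among $n$-vertex graphs the property is thus a finite union of equivalence classes, each defined by a sentence. ∎

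## Appendix E: Proof of the Upper Bounds for SHAP Values

**Max aggregation.** By induction over the layers, all activations lie in a finite set that depends only on $\mathcal N$. Encode each activation by the bits that compare it with the members of that set. A maximum over neighbours is then given by ORs of conjunctions with adjacency bits. The rest of a layer is a function of boundedly many bits per vertex. So $\mathcal N$ is evaluated by a circuit of size $O(n^2)$ whose depth is at most an absolute constant times $L$.

Extend $x$ by two diagonal matrices that mark vertices $u$ and $v$. Fix a feature index $j$ and a possible output value $o$. For a hard-wired coalition $S$, let $C^+_{S,o}$ and $C^-_{S,o}$ be circuits testing, respectively,
$$
\mathcal N_v(X^{S\cup\{(u,j)\}})=o\qquad\text{and}\qquad\mathcal N_v(X^{S\setminus\{(u,j)\}})=o.
$$
The network $\mathcal N$ commutes with relabelling, and the law of $S$ in Definition 3 is invariant under it. Hence
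$$
\phi_v(u,j)=\sum_oo\,\Big(\mathbb E_{S,\pi}\,C^+_{S,o}(\pi x)-\mathbb E_{S,\pi}\,C^-_{S,o}(\pi x)\Big).
$$
The sum has boundedly many terms. Approximate each by Theorem 1, with error a sufficiently small constant multiple of $\varepsilon$.

Take one copy of the resulting network for each pair $(u,v)$, with the marks hard-wired. Let $\pi$ send the neuron $\nu$ of copy $(u,v)$ to the neuron $\pi\nu$ of copy $(\pi u,\pi v)$. This gives an equivariant network. Its order grows by at most two and its size by a factor $n^2$, which proves the first part of Theorem 4.

**Mean aggregation.** We use neighbour sampling, as in Hamilton et al. (2017) and Sato et al. (2022). Take the complete $(r+1)$-ary tree of depth $L$, which has $K=O(r^L)$ nodes, and place its root at $v$.

If a node is placed at $p$, place its first child at $p$ and its other $r$ children at independent uniform neighbours of $p$. If $p$ is isolated, place all children at $p$. Evaluate the network up the tree, using the first child for the term in $U^{(l)}$ and the empirical mean of the others for the aggregate. At an isolated vertex use the aggregate zero.

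All activations are bounded by a constant depending only on $\mathcal N$. An empirical mean of $r$ true activations therefore has expected error $O(r^{-1/2})$. The layers are Lipschitz, so by induction the output has expected error $O(r^{-1/2})$, for every Boolean feature matrix.

For a suitable $r=O(\varepsilon^{-2})$, the expected tree output is thus uniformly within $\varepsilon/2$ of $\mathcal N_v$. Its SHAP values are within $\varepsilon$ of the true ones. By linearity they equal
$$
\sum_{a\in V^K}\Pr[\text{the placement is }a]\;\phi^a(u,j),
$$
where $\phi^a$ denotes the SHAP value of the tree computation with placement $a$.

Once the equalities among $(u,a)$ are fixed, each summand is determined by the $K$ degrees of the vertices of $a$ and by $O(K)$ input bits. The indicator of $\deg p=i$ is
$$
\sigma(\deg p-i+1)-2\sigma(\deg p-i)+\sigma(\deg p-i-1).
$$
Use one conjunction neuron for each $(u,a)$ and each pattern of degrees and bits, and sum these with the appropriate weights. The resulting equivariant network has order at most $K+1$ and size $n^{O(K)}$. This proves the first part of Theorem 3. ∎

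## Appendix F: Proof of the Lower Bounds for SHAP Values

We build graphs that are themselves circuits, so that a fixed graph network evaluates them on the coalition. The circuit uses the coalition to read a parity that small equivariant networks cannot see.

### F.1 Graph networks evaluate circuits

A *signed circuit* has levels $0,\dots,L$, with wires only between consecutive levels. Every gate has a sign $\pm1$ and an offset $\theta\in\{-1,0,1\}$. Level $0$ consists of positive inputs, and level $L$ of a single positive gate $v$. A gate above level $0$ *fires* when $\theta$ plus the sum of the signs of its firing children is at least $1$.

Three kinds of gate are called *simple*:

- OR has offset $0$ and only positive children. A *copy* is an OR with one child.
- NOR has offset $1$ and only negative children.
- AND-NOT has offset $0$, one positive child, and any number of negative children.

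View the circuit as an undirected graph, labelled by level, sign and offset. Give it one feature, equal to $1$ on the inputs and $0$ elsewhere. A coalition then switches on exactly the inputs that it contains. Extra isolated vertices receive a neutral label.

**Sum.** Use two channels and $U^{(l)}=0$. Let $y$ be the sum over neighbours of the difference of their channels, or of their features in the first layer.

In layer $l$, a positive gate of level $l$ computes $\sigma(y+\theta)$ and $\sigma(y+\theta-1)$. A negative gate of level $l$ computes these in the opposite order. Every other vertex uses two equal biases. After layer $l$, the channel difference is the sign at each firing gate of level $l$, and zero elsewhere. So this GCN, with the channel difference as its output, computes the value of $v$. Its outputs lie in $[0,1]$ on all graphs.

**Max.** Suppose all gates are simple. Use one channel for positive gates and one for negative gates. The value of a gate is $\sigma(\theta+y_+-y_-)$, where $y_\pm$ are the neighbourhood maxima of the two channels. In the first layer, $y_+$ is the maximum feature and $y_-=0$. In layer $l$, a bias of $-1$ switches off every channel except the appropriate one at each gate of level $l$.

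**Mean.** In our circuits the gates of level $1$ are copies of degree at most three. Add a path $\rho_1,\dots,\rho_{L-1}$ of vertices with their own labels, and join $\rho_{l-1}$ to every gate of level $l\ge2$.

Let $\Delta$ be the resulting maximum degree, and add a pool of $\Delta$ neutral vertices. Join vertices to initial segments of the pool so that the gates of level $1$ have degree three, while all higher gates and $\rho_2,\dots,\rho_{L-1}$ have degree $\Delta$.

The network has one reference channel, and two channels for each sign and offset. On these graphs all preactivations are at most three, so a bias of $-3$ switches off any unwanted channel. We maintain the following invariant. After layer $l$, the gates of level $l$ carry their signed values multiplied by $\Delta^{1-l}$, the vertex $\rho_l$ carries the reference $\Delta^{1-l}$, and everything else is zero.

In layer $1$, the copies multiply the mean feature by three, and $\rho_1$ obtains the reference $1$ from its bias. In layer $l\ge2$, a gate of level $l$ receives a mean signed value $y$ and the mean reference $z=\Delta^{1-l}$. It computes
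$$
\sigma(y+\theta z)-\sigma(y+(\theta-1)z),
$$
which is $z$ if it fires and $0$ otherwise. The vertex $\rho_l$ keeps $z$. So a fixed mean network outputs $\Delta^{1-L}$ times the value of $v$.

### F.2 A hidden parity

For every large even $t$ there is a cubic graph $Y$ on $t$ vertices in which every set $K$ of at most $t/2$ vertices has at least $|K|/6$ outgoing edges (Bollobás, 1988).

Fix $r\ge1$ and a *twist* $\omega\in\mathbb F_2^{V(Y)}$. Build the gates below for all edges $e$ and vertices $y$ of $Y$, all $a,\beta\in\mathbb F_2$, all $i\in[r]$, and all assignments $\alpha$ of bits to the three edges at $y$.

| Level | Gate | Sign | Definition |
|---|---|---|---|
| 0 | $\mathsf z(e,a,i)$ | $+$ | input |
| 1 | $\mathsf z^\pm(e,a,i)$ | $\pm$ | copy of $\mathsf z(e,a,i)$ |
| 2 | $\mathsf d^\pm(e,a,i)$ | $\pm$ | $\mathsf z^+(e,a,i)$ and not $\mathsf z^-(e,a+1,i)$ |
| 3 | $\mathsf g(e,a,i)$ | $+$ | $\mathsf d^+(e,a,i)$ and no $\mathsf d^-(e,a+1,j)$ with $j<i$ |
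| 4 | $\mathsf s(e,a)$ | $-$ | OR of the $\mathsf g(e,a,i)$ over $i$ |
| 5 | $\mathsf m(y,\alpha)$ | $+$ | NOR of the $\mathsf s(e,\alpha_e+1)$ over $e\ni y$ |
| 6 | $\mathsf o(y,\beta)$ | chosen later | OR of the $\mathsf m(y,\alpha)$ with $\omega_y+\sum_{e\ni y}\alpha_e=\beta$ |

Call $e$ *tied* if the input strings $\mathsf z(e,0,\cdot)$ and $\mathsf z(e,1,\cdot)$ are equal. At a tied edge neither gate $\mathsf s(e,a)$ fires. At an untied edge exactly one fires, namely the side $a_e$ that has a $1$ at the first difference.

Suppose no edge is tied. Then at each $y$ exactly one gate $\mathsf o(y,\beta_y)$ fires, where $\beta_y=\omega_y+\sum_{e\ni y}a_e$. Each edge has two ends, so
$$
\sum_y\beta_y=\sum_y\omega_y\pmod2. \tag{6}
$$

Complete the circuit with one more input $u$, a path of copies of $u$, and further gates specified in F.4. These additions do not depend on $\omega$, and meet the table only in the gates $\mathsf o$. For mean networks, also make the additions of F.1. Finally, add a pair of isolated vertices for each edge of $Y$, and pad with further isolated vertices to reach $n$ vertices. Call the result $G_\omega$. All the graphs $G_\omega$ have the same vertex set.

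For an edge $e$, let $\tau_e$ be the permutation that flips $a$ in every gate indexed by $e$, flips $\alpha_e$ in the gates $\mathsf m$ at both ends of $e$, and swaps the isolated pair of $e$. It is a product of $6r+10$ transpositions, so it is even.

These permutations commute. For a set $J$ of edges put $\tau_J=\prod_{e\in J}\tau_e$, and let $\partial J$ be the indicator of the vertices of odd degree in $J$. The table shows that
$$
\tau_JG_\omega=G_{\omega+\partial J}. \tag{7}
$$
This remains true after the additions for mean networks, since degrees are independent of $\omega$ and are preserved by $\tau_J$. Each vertex is moved by at most three of the $\tau_e$, and $u,v$ are moved by none.

### F.3 Small explainers do not see the parity

Write $\mathbf 1_y$ for the twist that is nonzero only at $y$. The next lemma is the argument of Cai et al. (1992), applied directly to neurons.

**Lemma 3.** *Let $k=\lfloor t/40\rfloor\ge2$. An equivariant network of order at most $k$, or of size less than $\binom nk$, gives the same output for the pair $(u,v)$ on $G_0$ and on $G_{\mathbf 1_y}$, for every vertex $y$ of $Y$.*

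*Proof.* Say that a set $F$ of edges of $Y$ *guards* a neuron if $\tau_e$ fixes the neuron for every $e\notin F$.

Every neuron has a guard of at most $3k$ edges. Under the order hypothesis, take the edges $e$ for which $\tau_e$ moves a vertex of the support. Under the size hypothesis, the stabiliser of the neuron has index less than $\binom nk$. For $n\ge10$ and $k\le n/4$, such a subgroup of $S_n$ contains all even permutations fixing some set of fewer than $k$ points (Dixon and Mortimer, 1996, Theorem 5.2B). Since the $\tau_e$ are even, the same choice of edges works.

If $|F|\le3k$, then $Y-F$ has a component with more than $t/2$ vertices. Otherwise expansion would give $|F|\ge t/12>3k$. Call this component $K_F$.

We prove the following by induction over the layers:

> If $F$ guards $\nu$ and $|F|\le3k$, then $\nu(G_0)=\nu(G_{\mathbf 1_y})$ for all $y\in K_F$.

An input entry depends on $\omega_y$ only if it is the adjacency bit between some $\mathsf m(y,\alpha)$ and some $\mathsf o(y,\beta)$. Every guard of that entry contains the three edges at $y$, so $y\notin K_F$. This settles the input layer.

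Now let $\nu$ lie in a later layer, and let $y\in K_F$. Partition the previous layer into orbits of the group $\{\tau_J:J\cap F=\emptyset\}$. This group fixes $\nu$, so the weights into $\nu$ are constant on each orbit $O$. Since the $\tau_e$ commute, one set $F'$ of at most $3k$ edges guards every neuron in $O$.

Both $K_F$ and $K_{F'}$ contain more than half of the vertices, so we can choose $y'\in K_F\cap K_{F'}$. Let $J$ be a path from $y$ to $y'$ in $Y-F$. Then $\tau_J$ permutes $O$, and by (7) it sends $G_{\mathbf 1_y}$ to $G_{\mathbf 1_{y'}}$. Using (1) and then the induction hypothesis,
$$
\sum_{\mu\in O}\mu(G_{\mathbf 1_y})=\sum_{\mu\in O}\mu(G_{\mathbf 1_{y'}})=\sum_{\mu\in O}\mu(G_0).
$$
So the preactivations of $\nu$ on the two graphs agree, which completes the induction.

The output for $(u,v)$ is guarded by $\emptyset$, and $Y$ is connected. The lemma follows. ∎

Consequently, if $\phi_v(u)$ differs by more than $2\varepsilon$ between $G_0$ and $G_{\mathbf 1_y}$, then every $\varepsilon$-explainer has
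$$
\text{order}>k\qquad\text{and}\qquad\text{size}\ge\binom nk\ge(n/k)^k. \tag{8}
$$

### F.4 SHAP values see the parity

In each completion below, $v$ fires exactly when $u$ is switched on and a certain event $Q$, which does not involve $u$, occurs. So $\phi_v(u)=\Pr[Q]$ under the coalition law of Definition 3. For mean networks this value is multiplied by $\Delta^{1-L}$.

**Proof of Theorem 2.** Take $r=1$ and make the gates $\mathsf o$ negative. At level $7$, let $v$ be an AND-NOT gate whose positive child is the copy of $u$ and whose negative children are all the $\mathsf o(y,1)$. All gates are simple, and $Q$ is the event that no $\mathsf o(y,1)$ fires.

If an edge at $y$ is tied, both gates $\mathsf o(y,\beta)$ fire. Together with (6), this makes $Q$ impossible when the twist has odd sum. For $\omega=0$, the event $Q$ occurs when, among the inputs $\mathsf z$, exactly those with $a=0$ are on. So $\phi_v(u)$ is zero on $G_{\mathbf 1_y}$ and positive on $G_0$.

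The construction uses $O(t)$ vertices for each aggregation. Take $t=\Theta(n)$ and apply (8) with $\varepsilon=0$. ∎

For the remaining results, fix $0<\delta<1/6$ and take $r=\lceil\delta^{-1}\ln(2t/\delta)\rceil$. If $p\in[\delta,1-\delta]$, a given edge is tied with probability $(1-2p(1-p))^r\le e^{-\delta r}$. Hence
$$
\Pr[\text{some edge is tied}]\le2\delta+\tfrac32te^{-\delta r}\le3\delta.
$$
The table now has $O(t\log t)$ gates. We arrange that, when no edge is tied, $Q$ is the event that $\sum_y\beta_y$ is odd. By (6),
$$
\Pr[Q]\le3\delta\ \text{ on }G_0,\qquad\Pr[Q]\ge1-3\delta\ \text{ on }G_{\mathbf 1_y}. \tag{9}
$$

**Proof of Theorem 5.** Make the gates $\mathsf o$ positive, and let $N\le t$ be the number of firing gates $\mathsf o(y,1)$. At level $6$, add $t-1$ negative NOR gates without children, which always fire.

At level $7$, add gates $\mathsf t_1,\dots,\mathsf t_t$ of offset $0$. The children of $\mathsf t_j$ are all the $\mathsf o(y,1)$ and $j-1$ of the constant gates, so $\mathsf t_j$ fires exactly when $N\ge j$. Give it the sign $(-1)^{j-1}$. The signed sum of these gates is $N\bmod2$.

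At level $8$, let $v$ have offset $-1$, with all the $\mathsf t_j$ and the copy of $u$ as children. Then $Q$ is the event that $N$ is odd.

Choose $\delta$ with $1-6\delta>2\varepsilon$, and take $t=\Theta(n/\log n)$. The theorem follows from (8) and (9). ∎

**Proof of the lower bound in Theorem 3.** Use the same circuit with $\delta=1/12$, evaluated by the mean network. The construction has $O(t\log t)$ vertices, so $\Delta=O(t\log t)$. By (9), the two SHAP values differ by at least $\Delta^{-7}/2$.

Take $t=\Theta(\varepsilon^{-1/8})$. For small $\varepsilon$, the difference exceeds $2\varepsilon$ and the construction has at most $1/\varepsilon\le n$ vertices. Since $k\le\sqrt n$, (8) gives both bounds. ∎

**Proof of the lower bound in Theorem 4.** Make the gates $\mathsf o$ negative. When no edge is tied, each pair $\mathsf o(y,0),\mathsf o(y,1)$ encodes the bit $\beta_y$ by which of its gates fires.

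The parity of up to $w$ bits so encoded is computed in the same encoding with two levels. The first has one positive NOR for each of the at most $2^w$ assignments, whose children are the gates that contradict the assignment. The second has one negative OR for each parity.

If $t\le w^h$, then $h$ such stages produce a single pair encoding $\sum_y\beta_y$, at level $6+2h$. Let $v$ be the AND-NOT of the copy of $u$ and the gate for even parity. All gates are simple, there are $O(t\log t+ht2^w)$ of them, and (9) holds.

Take $w=\lfloor\frac12\log_2n\rfloor$, and let $t$ be the largest even number not exceeding $w^h$. For large $n$ the construction fits in $n$ vertices. Choose $\delta$ with $1-6\delta>2\varepsilon$. Then (8) applies with $k=\Theta((\log n)^h)$, which gives both bounds. ∎
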